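# Efficient estimation for non-randomly distributed data: the sharp trade-off between rounds and bits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Non-randomly distributed data; Communication complexity; Logistic regression; Model misspecification

**Abstract.** We study M-estimation from $N$ independent observations that are split among workers by an arbitrary, possibly data-dependent rule. Liu et al. (2026) match the pooled estimator in two rounds, given correct global and local models and the local covariate densities. We remove these requirements and determine the communication that is then needed. For an analytic loss with $d$ parameters, $R$ rounds and $O((\log N)^{\gamma_R})$ bits per worker suffice, where $\gamma_R=1/\{1-(d/(d+1))^R\}$. A matching lower bound holds for all protocols, already for logistic regression on two workers, with constants independent of $R$. Hence efficiency with $O(\log N)$ bits takes $\log\log\log N/\log(1+1/d)+O(1)$ rounds. Under a correct global model and some knowledge of the covariates, two rounds and $O(\log N)$ bits suffice without any local model.

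## 1. Introduction

The hospital or bank branch that stores a record is usually related to what the record contains. A local sample can then be very different from the pooled one, and a local estimator need not be consistent. This undermines averaging, one-step and surrogate likelihood methods that start from local fits (Zhang et al., 2012; Huang and Huo, 2019; Jordan et al., 2019).

Wang et al. (2021) obtain a valid starting point by moving a pilot sample of raw records to a central machine, the Master. Liu et al. (2026) replace it by $n_0$ records simulated from fitted local models. Their main theorem gives the linear expansion of the pooled estimator after two rounds, with remainder $O_P(n_0^{-1})$. It uses a correct global model, a correct parametric model and a known covariate density at each worker, a fixed number of workers, and diverging local sample sizes.

Two other lines of work are close to ours. The first transmits polynomial approximations of the loss. Huggins et al. (2017) do this in one pass for generalized linear models, and Montagnani et al. (2026) use third-order expansions at the local estimators. The second studies the communication cost of optimization. In fixed dimension, accuracy $\varepsilon$ for a smooth strongly convex sum costs order $\log(1/\varepsilon)$ bits per machine. Quantized gradient descent attains this in order $\log(1/\varepsilon)$ rounds (Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020). Arjevani and Shamir (2015) and Ghadiri et al. (2024) examine the dependence on dimension and conditioning, and Salehkaleybar et al. (2021) treat one round with randomly distributed data. To our knowledge, the number of bits needed in a given number of rounds has not been determined for non-random storage, even for logistic regression.

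We prove three results.

1. For analytic losses, the expansion of Liu et al. (2026) holds with remainder $O_P(N^{-1})$ under none of the requirements listed above. Any number $R\ge1$ of rounds can be used, at a cost of $O((\log N)^{\gamma_R})$ bits per worker.
2. No protocol improves this cost by more than a constant factor, for any $R$. This lower bound is the main technical contribution.
3. Under a correct global model with known covariate law, two rounds and $O(\log N)$ bits suffice for every allocation, and analyticity is not needed. For smooth generalized linear models, $d$ covariate vectors can replace the covariate law.

Section 2 gives the setting and the algorithms, Section 3 states the theorems, and Section 4 concludes. All proofs are in the appendices.

## 2. The proposed estimation

### 2.1. Problem setup

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, be independent random vectors with law $P$. Let $l(z;\theta)$ be a loss on $\Theta\subset\mathbb R^d$, with $d$ fixed, and write $\|\cdot\|$ for the Euclidean norm. Define
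$$L(\theta)=\frac1N\sum_{i=1}^Nl(Z_i;\theta),\qquad \hat\theta=\arg\min_\Theta L(\theta),\qquad \theta^*=\arg\min_\Theta \mathbb E\,l(Z;\theta).$$
We call $\hat\theta$ the global estimator. Put $I=\mathbb E\nabla^2l(Z;\theta^*)$ and $\Sigma=I^{-1}\mathbb E[\nabla l(Z;\theta^*)\nabla l(Z;\theta^*)^\top]I^{-1}$.

An *allocation* is any partition $\mathcal S_1,\dots,\mathcal S_K$ of $\{1,\dots,N\}$ among $K$ workers. It may depend on the whole sample. Neither $K$ nor the sizes $|\mathcal S_k|$ are restricted.

An *$(R,B)$-protocol* has at most $R$ rounds. In each round the workers simultaneously send bit strings to the Master, which holds no data. A message may depend on the sender's data, a shared random seed, and all messages of earlier rounds. Its length is determined by the seed and the earlier rounds. Each worker sends at most $B$ bits in total. The Master computes its estimate from the messages and the seed.

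Throughout, let
$$\lambda=1+\frac1d,\qquad \gamma_R=\frac1{1-\lambda^{-R}}.$$

### 2.2. The quantized Taylor refinement algorithm

The first algorithm, QTR, uses a known bound
$$|\partial^\alpha_\theta l(z;\theta)|\le W(z)A^{|\alpha|}(|\alpha|!)^\sigma\quad\text{for all }\theta\in\Theta\text{ and all multi-indices }\alpha,\tag{1}$$
where $W\ge1$, $A\ge1$ and $\sigma\ge1$. The case $\sigma=1$ is the analytic one.

Suppose that $m'$ binary digits of $\hat\theta$ are known. A Taylor polynomial with degree of order $m/m'$ then determines $m$ digits, and sending it costs about $m(m/m')^d$ bits. We choose the successive precisions to balance these costs.

Fix $s\ge1$ and put
$$m=s\log_2N,\qquad \Lambda=\lambda^{R-1}\Big(1+\frac1{\sigma d}\Big),\qquad b=m^{1/(\Lambda-1)},\qquad m_1=(mb)^{1/(\sigma d+1)}.$$
Let $m_2<\dots<m_{R'}$ be those of the numbers
$$\mu_j=2^{-j}m\,b^{1-\lambda^j},\qquad j=0,1,2,\dots,$$
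that exceed $m_1$. If there are none, $R'=1$. Below, nets are subsets of the set they cover and have minimal cardinality.

**Algorithm 1 (QTR).** With its first message, worker $k$ sends the integer $w_k=\lceil\sum_{i\in\mathcal S_k}W(Z_i)\rceil$. A worker with $w_k=0$ or $w_k>N^2$ sends only zeros.

*Round 1* uses
$$\Theta_1=\Theta,\qquad p_1=\lceil3m_1\rceil,\qquad \rho_1=(2Adp_1^{\sigma-1})^{-1}.$$
Its centres form a $\rho_1$-net of $\Theta$.

*Round $t\ge2$* has the single centre $\theta^{(t-1)}$ and uses
$$p_t=\lceil6m_t/m_{t-1}\rceil,\qquad \rho_t=2^{-m_{t-1}},\qquad \Theta_t=\{\theta\in\Theta:\|\theta-\theta^{(t-1)}\|\le\rho_t\}.$$

Each round $t$ consists of three steps.

1. For each centre $\theta^\circ$ and each $|\alpha|<p_t$, worker $k$ sends $\rho_t^{|\alpha|}\sum_{i\in\mathcal S_k}\partial^\alpha l(Z_i;\theta^\circ)/\alpha!$, rounded to a multiple of $w_k2^{-3m_t}p_t^{-d}$.
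2. The Master adds these numbers over $k$ and divides by $N$, obtaining $c_\alpha(\theta^\circ)$. It sets $\tilde L_t(\theta)=\sum_\alpha c_\alpha(\theta^\circ)\{(\theta-\theta^\circ)/\rho_t\}^\alpha$, where $\theta^\circ$ is a centre nearest to $\theta$.
3. The Master broadcasts a minimizer $\theta^{(t)}$ of $\tilde L_t$ over a $2^{-3m_t}$-net of $\Theta_t$.

The output is $\hat\theta_{QTR}=\theta^{(R')}$.

### 2.3. The moment pilot algorithm

Under a correct model, a few pooled moments already locate $\theta^*$ with polynomial accuracy. The second algorithm, MP, has two versions.

Version (i) applies when the Master knows the law $P_\theta$ of $Z$ for every $\theta$. Enumerate a countable algebra $\{A_j\}$ that generates the Borel sets. Draw independent $\zeta_j\sim\mathcal N(0,I_{d+1})$ from the seed, and put
$$\varphi(z)=\sum_{j\ge1}2^{-j}\zeta_j1\{z\in A_j\}.$$
Identification by a few random features goes back to embedding theorems (Sauer et al., 1991). It was developed for estimation by Shalizi (2021) and Wieck-Sosa and Shalizi (2026).

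Version (ii) applies when $\mathbb E(Y\mid X)=\mu(X^\top\theta^*)$ for a known function $\mu$. It uses points $x_1,\dots,x_d$ and the radius $h=N^{-1/(d+2)}$.

**Algorithm 2 (MP).**

*Round 1.* The Master computes and broadcasts a pilot $\tilde\theta$ in an $N^{-1}$-net of $\Theta$.

- (i) Each worker sends its sum of the $\varphi(Z_i)$. The pilot minimizes the distance from $\int\varphi\,dP_\theta$ to the pooled average.
- (ii) For each $j$, each worker sends the number of its records with $\|X_i-x_j\|\le h$ and the sum of their responses. The pilot minimizes $\sum_j\{\bar Y_j-\mu(x_j^\top\theta)\}^2$, where $\bar Y_j$ is the pooled mean of these responses.

*Round 2.* The Master computes $\hat\theta_{MP}$.

- (i) The workers send their gradient and Hessian sums at $\tilde\theta$. The Master takes one Newton step, as in Liu et al. (2026).
- (ii) The workers send $w_k$ and run round 2 of Algorithm 1, with $\theta^{(1)}=\tilde\theta$, $m_1=(\log_2N)/(d+3)$ and $m_2=\log_2N$.

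Apart from the messages of Algorithm 1, every number sent is clipped to $[-N^2,N^2]$ and rounded to a multiple of $N^{-1}$.

## 3. Theoretical results

**Assumption 1.** $\Theta$ is compact and convex. The expected loss is finite and has a unique minimizer $\theta^*$, which is interior to $\Theta$.

**Assumption 2.** Near $\theta^*$, the Hessian $\nabla^2l(Z;\cdot)$ exists and is Lipschitz with an integrable constant. The gradient and Hessian at $\theta^*$ have finite second moments, and $I$ is positive definite.

**Assumption 3.** The loss is infinitely differentiable near $\Theta$ and satisfies (1) with $\mathbb EW(Z)^2<\infty$.

**Assumption 4.** $P=P_{\theta^*}$ for a known family $\{P_\theta\}$, and $P_\theta\ne P$ for $\theta\ne\theta^*$. In total variation norm, $\theta\mapsto P_\theta$ is Lipschitz on $\Theta$ and has an injective derivative at $\theta^*$.

**Assumption 5.** $\mathbb E(Y\mid X)=\mu(X^\top\theta^*)$, where $\mu$ is known and has a continuous positive derivative. The function $\operatorname{Var}(Y\mid X=x)$ is locally bounded. The points $x_1,\dots,x_d$ are linearly independent, and $\liminf_{h\downarrow0}h^{-d}P(\|X-x_j\|\le h)>0$ for each $j$.

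Assumptions 1–3 allow the model to be wrong. Assumption 3 covers the regression models simulated by Liu et al. (2026):

- For the logistic loss, Cauchy's estimate gives $|\partial^\alpha l|\le C|\alpha|!\,\|x\|^{|\alpha|}$ when $\alpha\neq0$. Thus $\sigma=1$ for bounded covariates.
- For the same loss with sub-Gaussian covariates, the inequality $t^j\le A^j(j!)^{1/2}e^{t^2/(2A^2)}$ gives $\sigma=3/2$.
- For Poisson regression with sub-Gaussian covariates, $t^j\le j!e^t$ gives $\sigma=1$.

Assumptions 4 and 5 are used only in Theorem 3.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $R\ge1$, $K$ and the allocation vary arbitrarily with $N$. For large $N$, Algorithm 1 is an $(R,B)$-protocol with*
$$B\le C(\log N)^{\Lambda/(\Lambda-1)},$$
*where $C$ depends only on $(d,\Theta,A,\sigma,s)$. For $\sigma=1$ the exponent equals $\gamma_R$.*

*With probability tending to one, $\|\hat\theta_{QTR}-\hat\theta\|\le N^{-s}$ for all allocations simultaneously. In particular,*
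$$\hat\theta_{QTR}-\theta^*=-I^{-1}\frac1N\sum_{i=1}^N\nabla l(Z_i;\theta^*)+O_P(N^{-1}),\tag{2}$$
*and $\sqrt N(\hat\theta_{QTR}-\theta^*)\to\mathcal N(0,\Sigma)$ in distribution.*

The one-round exponent $\gamma_1=d+1$ is that of the metric entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). A second round lowers it to $(d+1)^2/(2d+1)$. Entropy alone gives no matching lower bound, because the Master needs only a minimizer and not the whole loss. The next theorem shows that these exponents are nevertheless optimal.

An *instance* is a law $P$ together with a rule that assigns each record independently to a worker, with probabilities depending on the record.

**Theorem 2.** *Let $l(z;\theta)=\log(1+e^{x^\top\theta})-yx^\top\theta$. Let $\Theta$ be compact and convex with $0$ in its interior, and let $K\ge2$. There are a constant $C=C(d,\Theta)$ and a prior on instances, both independent of $(N,R,B)$, with the following properties.*

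*(a) In every instance, $Y\in\{0,1\}$, and the density of $X$ relative to the uniform law on $[-1,1]^d$ lies in $[1/2,3/2]$. Assumptions 1–3 hold with $\sigma=A=1$ and a common constant $W$.*

*(b) For all $N,R,B\ge1$, the output $\check\theta$ of any $(R,B)$-protocol satisfies*
$$\mathbb P\big\{\|\check\theta-\theta^*\|>\exp(-CB^{1/\gamma_R})\big\}\ge\frac12,$$
*where the probability includes the draw of the instance.*

**Corollary 1.** *In the setting of Theorem 2, let $R=R_N$ be any sequence. Order $(\log N)^{\gamma_R}$ bits per worker are sufficient for (2). They are also necessary for $\sqrt N$-consistency at every instance. Either property is achievable with $O(\log N)$ bits if and only if*
$$R_N\ge\frac{\log\log\log N}{\log(1+1/d)}-O(1).$$

For comparison, the usual guarantees from a start of constant accuracy are order $\log N$ rounds for gradient descent and order $\log\log N$ rounds for Newton's method.

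The instances in Theorem 2 need not follow the logistic model. When the model is correct, the cost drops.

**Theorem 3.** *Use version (i) of Algorithm 2 under Assumptions 1, 2 and 4, or version (ii) under Assumptions 1–3 and 5. The algorithm is a $(2,O(\log N))$-protocol, and $\hat\theta_{MP}$ satisfies (2) for every $K$ and every allocation.*

Version (i) corresponds to the setting of Liu et al. (2026), where the local covariate densities and sample shares determine the pooled covariate law. Under the regularity in Assumption 4, it retains their two rounds and $O(d^2)$ transmitted numbers. It needs no local models and no condition on $K$ or the local sample sizes.

Version (ii) also dispenses with the covariate law. By the differentiation theorem for measures, the last condition in Assumption 5 holds at almost every point drawn from the law of $X$.

## 4. Conclusion

For analytic losses under arbitrary storage, the worst-case cost of matching the global estimator in $R$ rounds is of order $(\log N)^{\gamma_R}$ bits per worker, uniformly in $R$. Theorems 2 and 3 also quantify the value of a correct model. For logistic regression with a covariate density bounded below on a cube, it reduces the two-round cost from $(\log N)^{(d+1)^2/(2d+1)}$ to $\log N$.

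The results have limits. The constants of QTR grow rapidly with $d$, and we have not studied its numerical performance. We do not claim that the exponent in Theorem 1 is optimal for $\sigma>1$. Finally, the algorithms transmit only summary statistics, which does not by itself guarantee differential privacy.

## Appendix A. Proof of main results

The letters $c$ and $C$ denote positive constants that may change between occurrences. In the lower bound they depend only on $(d,\Theta)$. The four lemmas stated here are proved in Appendix B.

**Lemma 1.** *Under Assumptions 1–3, $\hat\theta$ has the expansion (2). For some $c>0$, the event*
$$\mathcal E=\Big\{\frac1N\sum_iW(Z_i)\le2\mathbb EW\Big\}\cap\big\{L(\theta)-L(\hat\theta)\ge c\|\theta-\hat\theta\|^2\text{ for all }\theta\in\Theta\big\}$$
*has probability tending to one.*

**Lemma 2.** *Under Assumption 4, for almost every $(\zeta_j)$, the function $\varphi$ is bounded and there is $c>0$ such that $\|\int\varphi\,d(P_\theta-P)\|\ge c\|\theta-\theta^*\|$ on $\Theta$.*

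### A.1. Proof of Theorem 1

*Rounds.* Since $mb=b^\Lambda$,
$$\mu_{R-1}\le b^{\Lambda-\lambda^{R-1}}=b^{\Lambda/(\sigma d+1)}=m_1.$$
The $\mu_j$ decrease, so $R'\le R$. Also $1\le b\le m^{\sigma d}$, which gives $m^{1/(\sigma d+1)}\le m_1\le m=\mu_0$. Hence $m_{R'}=m$.

*Approximation.* Put $\beta_t=Adp_t^{\sigma-1}\rho_t$. By (1), for $j\le p_t$,
$$\sum_{|\alpha|=j}\frac{\rho_t^j}{\alpha!}\sup_\Theta|\partial^\alpha l(z;\cdot)|\le W(z)(Ad\rho_t)^j(j!)^{\sigma-1}\le W(z)\beta_t^j.\tag{3}$$
We have $\beta_1=1/2$. For $t\ge2$, we have $p_t\le7m$ and $m_{t-1}\ge m^{1/(\sigma d+1)}$. Thus $\beta_t\le2^{-m_{t-1}/2}$ once $N$ exceeds a threshold independent of $R$. In both cases $\beta_t^{p_t}\le2^{-3m_t}$.

By (3), each coefficient of worker $k$ has modulus at most $w_k$, and its Taylor remainder is at most $w_k2^{-3m_t}$. A polynomial has at most $p_t^d$ coefficients, so rounding adds at most $w_k2^{-3m_t}$. On $\mathcal E$ we have $\sum_kw_k\le2\sum_iW(Z_i)\le CN$. For large $N$, no $w_k$ then exceeds $N^2$, and
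$$\sup_{\Theta_t}|\tilde L_t-L|\le C2^{-3m_t}.\tag{4}$$

*Accuracy.* Work on $\mathcal E$ and suppose that $\hat\theta\in\Theta_t$, which is true for $t=1$. Compare $\theta^{(t)}$ with the net point nearest to $\hat\theta$. Since $L$ is $C$-Lipschitz, (4) gives $L(\theta^{(t)})-L(\hat\theta)\le C2^{-3m_t}$. Therefore, for large $N$,
$$\|\theta^{(t)}-\hat\theta\|\le C2^{-3m_t/2}\le2^{-m_t}.$$
This places $\hat\theta$ in $\Theta_{t+1}$. By induction the final error is at most $2^{-m}=N^{-s}$. The event $\mathcal E$ does not involve the allocation. Lemma 1 now gives (2), and the central limit theorem gives the limit law.

*Bits.* The integer $w_k$ costs $O(\log N)$ bits, and a coefficient in round $t$ costs $O(m_t)$ bits. Round 1 has $O(m_1^{(\sigma-1)d})$ centres, so it costs $O(m_1^{\sigma d+1})=O(mb)$.

If $t\ge2$ and $m_t=\mu_j$, then $m_{t-1}\ge\mu_{j+1}$. Round $t$ therefore costs at most a constant times
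$$\mu_j(\mu_j/\mu_{j+1})^d=2^{d-j}mb.$$
Summing over $j$ gives $B=O(mb)=O(m^{\Lambda/(\Lambda-1)})$. ∎

### A.2. Proof of Theorem 2

We give two workers independent random gradient fields. With few bits, a worker can describe its field precisely only on a set of small volume. It must choose this set without seeing the other worker's current message, so the set usually misses $\theta^*$. The induction over rounds is in the spirit of pointer-chasing bounds (Nisan and Wigderson, 1993). Analytic fields do not have independent local pieces, and Lemma 3 takes the place of that independence.

**Step 1: the instances.** Put $\psi(t)=\log\cosh(t/2)$, so that
$$l(z;\theta)=\log2+\psi(x^\top\theta)-(y-\tfrac12)x^\top\theta.$$
Let $F_0$ be the uniform law on $[-1,1]^d$. Let $\mathcal I$ be the set of nonzero multi-indices with all entries even. Write $\mathsf P_\alpha$ for the product Legendre polynomials, which satisfy $|\mathsf P_\alpha|\le1$ on the cube. Fix $\epsilon>0$ with $\sum_{\alpha\in\mathcal I}\epsilon^{|\alpha|}\le1/2$. For a bounded sequence $u=(u_\alpha)_{\alpha\in\mathcal I}$, define
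$$r_u=\sum_{\alpha\in\mathcal I}u_\alpha\epsilon^{|\alpha|}\mathsf P_\alpha,\qquad \phi_u(\theta)=\int\psi(x^\top\theta)r_u(x)\,dF_0(x).$$

For $u\in[-1,1]^{\mathcal I}$, let $dF_u=(1+r_u)dF_0$. Then $S_u=\int xx^\top dF_u\succeq I_d/6$. For $a=(u,v)$ with $v\in[-\delta,\delta]^d$, define $P_a$ by
$$X\sim F_u,\qquad P_a(Y=1\mid X=x)=\tfrac12+x^\top S_u^{-1}v.$$
This is a probability law when $\delta\le1/(12d)$. The gradient of its expected loss is
$$f_a(\theta)=g_u(\theta)-v,\qquad g_u(\theta)=\int x\psi'(x^\top\theta)\,dF_u=g_0(\theta)+\nabla\phi_u(\theta).$$
Here $g_u(0)=0$, and $cI_d\preceq\nabla g_u\preceq CI_d$ on $\Theta$.

Let $\Pi$ make all coordinates of $(u,v)$ independent and uniform. Draw $a$ and $a'$ independently from $\Pi$. Each record goes to worker 1 or worker 2 by a fair coin, and is then drawn from $P_a$ or $P_{a'}$ respectively. Equivalently, $P=(P_a+P_{a'})/2$, and a record $z$ goes to worker 1 with probability $\{dP_a/d(P_a+P_{a'})\}(z)$.

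Fix a cube $\Theta_0=[-\rho_0,\rho_0]^d\subset\Theta$ with $0<\rho_0\le1/(9d)$. Let $\operatorname{vol}$ be Lebesgue measure on $\Theta_0$, normalized to have mass one. Strong convexity gives $\|\theta^*\|\le C\delta$. We fix $\delta$ so small that $\theta^*$ is always interior to $\Theta_0$. Then (a) holds, and
$$f_a(\theta^*)+f_{a'}(\theta^*)=0.\tag{5}$$

**Step 2: two properties of the random field.** For an integer $p\ge1$, put $n=p^d$ and $q=2d^4p$. Let $\mathcal U$ be the Euclidean space of sequences supported on $\{\alpha\in\mathcal I:|\alpha|\le2q\}$. Its dimension is at most $Cn$. Given $\xi_1,\dots,\xi_i\in\Theta_0$, let $M_i$ be the matrix of
$$\mathcal U\ni u\mapsto(\nabla\phi_u(\xi_1),\dots,\nabla\phi_u(\xi_i))\in\mathbb R^{di}.$$
Put $D_i=\det(M_iM_i^\top)^{1/2}$ and $D_0=1$.

**Lemma 3.** *There is $C_1\ge1$ such that, for every $p$ and every Borel set $E\subset\Theta_0$,*
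$$\int_{E^n}D_n\,d\mathrm{vol}^n\ge\{\operatorname{vol}(E)/C_1\}^{C_1pn}.$$

**Lemma 4.** *Let $G_1,\dots,G_J\subset\Theta_0\times\mathbb R^d$ be fixed Borel sets. Suppose that every section $\{y:(\theta,y)\in G_j\}$ has Lebesgue measure at most $e^{-\ell}$. If $a\sim\Pi$, then for every integer $p\ge1$,*
$$\mathbb E\max_{j\le J}\operatorname{vol}\{\theta:(\theta,f_a(\theta))\in G_j\}\le C\exp\Big(-\frac{\ell-p^{-d}\log J}{C_1p}\Big).$$

**Step 3: the conditional law of $\theta^*$.** Generate the two samples from $a$, $a'$ and auxiliary independent uniform variables. Condition on these auxiliary variables, the fair coins and the seed. The protocol becomes deterministic, with input $a$ at worker 1 and input $a'$ at worker 2. Messages of the other workers are determined by earlier rounds. It suffices to prove (b) for such a protocol, which we may assume has exactly $R$ rounds.

Let $T_t$ be the transcript of the first $t$ rounds. It takes at most $4^B$ values. For a value $T$, let $\mathcal A_T$ be the set of inputs for which worker 1 sends, in each round, the message recorded in $T$ when shown the preceding rounds of $T$. Define $\mathcal A'_T$ likewise for worker 2. Then
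$$\{T_t=T\}=\mathcal A_T\times\mathcal A_T'.$$
We discard transcripts of probability zero. For fixed $\theta$, the conditional density of $f_a(\theta)$ given $T_t=T$ is
$$\pi_T(\theta,y)=\frac{(2\delta)^{-d}}{\Pi(\mathcal A_T)}\int1\{(u,g_u(\theta)-y)\in\mathcal A_T\}\,\Pi(du).$$
Define $\pi'_T$ likewise, and put
$$\kappa_t=\pi_{T_t}(\theta^*,f_a(\theta^*)),\qquad \kappa'_t=\pi'_{T_t}(\theta^*,f_{a'}(\theta^*)).$$

Given $a$ and $T_t=T$, the input $a'=(u',v')$ has law $\Pi(\cdot\mid\mathcal A'_T)$. By (5), $v'=g_{u'}(\theta^*)+f_a(\theta^*)$. For fixed $u'$, the map $\theta\mapsto g_{u'}(\theta)+f_a(\theta)$ is injective and has Jacobian determinant at most $C$. Change variables from $v'$ to $\theta^*$ and integrate over $u'$. This shows that the conditional density of $\theta^*$ is at most $C\pi'_T(\theta,-f_a(\theta))$.

By (5) again, $\kappa'_t=\pi'_T(\theta^*,-f_a(\theta^*))$. Hence, for every set $E\subset\Theta_0$ determined measurably by $(a,T_t)$,
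$$\mathbb P(\theta^*\in E,\ \kappa'_t\le e^\ell)\le Ce^\ell\,\mathbb E\operatorname{vol}(E).\tag{6}$$
The same holds with the workers exchanged.

**Step 4: induction over rounds.** Take a constant $\ell_0\ge1$ with $e^{\ell_0}\ge(2\delta)^{-d}$. Define
$$\ell_t=2B\bar p_t^{-d}+2C_1\bar p_t\ell_{t-1},\qquad \bar p_t=\lceil(B/\ell_{t-1})^{1/(d+1)}\rceil.$$
Let $\mathcal G_t=\{\max(\kappa_t,\kappa'_t)\le e^{\ell_t}\}$. The event $\mathcal G_0$ always holds.

Consider
$$E_t=\{\theta\in\Theta_0:\pi_{T_t}(\theta,f_a(\theta))>e^{\ell_t}\}.$$
The set $\mathcal A_{T_t}$ does not involve the message of worker 2 in round $t$. Thus $E_t$ is determined by $(a,T_{t-1})$.

Each $\pi_T(\theta,\cdot)$ is a probability density, so the sets $\{\pi_T>e^{\ell_t}\}$ have sections of measure at most $e^{-\ell_t}$. Lemma 4, with $p=\bar p_t$ and $\log J\le2B$, gives $\mathbb E\operatorname{vol}(E_t)\le Ce^{-2\ell_{t-1}}$.

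Now $\kappa_t>e^{\ell_t}$ exactly when $\theta^*\in E_t$. Applying (6) at time $t-1$, and then its symmetric version, yields
$$\mathbb P(\mathcal G_{t-1}\setminus\mathcal G_t)\le Ce^{-\ell_{t-1}}.$$
Here $C$ does not depend on $\ell_0$, and $\ell_t\ge2\ell_{t-1}$. We can therefore fix $\ell_0$ so that $\mathbb P(\mathcal G_R^c)\le1/4$ for all $R$ and $B$.

**Step 5: the error bound.** Apply (6) at time $R$ to the ball of radius $\varepsilon$ about $\check\theta$. This gives
$$\mathbb P(\|\check\theta-\theta^*\|\le\varepsilon)\le\tfrac14+Ce^{\ell_R}\varepsilon^d.$$
Apply it also at time $0$ to the union of the balls about all possible outputs. This bounds the same probability by $C4^B\varepsilon^d$. Together,
$$\mathbb P(\|\check\theta-\theta^*\|\le\varepsilon)\le\tfrac14+C\varepsilon^de^{2\min(\ell_R,B)}.\tag{7}$$

Put $\tau_t=\min(\ell_t/B,1)$ and $C_2=2+4C_1$. The definition of $\ell_t$ gives $\tau_t\le C_2\tau_{t-1}^{1/\lambda}$ when $\ell_{t-1}\le B$. Otherwise this inequality is trivial. Since $\sum_{j\ge0}\lambda^{-j}=d+1$,
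$$\min(\ell_R,B)=B\tau_R\le C_2^{d+1}\ell_0B^{1-\lambda^{-R}}=C_2^{d+1}\ell_0B^{1/\gamma_R}.$$
With $\varepsilon=\exp(-CB^{1/\gamma_R})$ and $C$ large, the right side of (7) is at most $1/2$. ∎

### A.3. Proof of Corollary 1

Sufficiency is Theorem 1. Suppose that a sequence of protocols is $\sqrt N$-consistent at every instance. The prior does not depend on $N$, so dominated convergence gives $\mathbb P(\|\check\theta-\theta^*\|>N^{-1/4})\to0$ under the prior. Theorem 2 then forces $CB^{1/\gamma_R}\ge(\log N)/4$ for large $N$. Since $1<\gamma_R\le d+1$, we obtain $B\ge c(\log N)^{\gamma_R}$.

Finally, $\gamma_R-1=1/(\lambda^R-1)$. Hence $(\log N)^{\gamma_R}=O(\log N)$ exactly when $\log\log N=O(\lambda^R)$. ∎

### A.4. Proof of Theorem 3

Each worker sends a bounded number of values, each of $O(\log N)$ bits. The sums of absolute values of the summands involved are $O_P(N)$, so clipping is inactive with probability tending to one. At most $N$ workers hold data. Rounding to multiples of $N^{-1}$ therefore changes each pooled sum by at most one in each coordinate.

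(i) Condition on $(\zeta_j)$. The pooled average of $\varphi$ is $\int\varphi\,dP+O_P(N^{-1/2})$. Compare $\tilde\theta$ with the net point nearest to $\theta^*$ and apply Lemma 2. This gives $\tilde\theta-\theta^*=O_P(N^{-1/2})$. By Assumption 2,
$$\nabla^2L(\tilde\theta)=I+O_P(N^{-1/2}),\qquad \nabla L(\tilde\theta)=\nabla L(\theta^*)+I(\tilde\theta-\theta^*)+O_P(N^{-1}).$$
Substitution into the Newton step proves (2).

(ii) With probability tending to one, each ball contains at least $cNh^d=ch^{-2}$ records. Conditioning on the covariates shows that $\bar Y_j=\mu(x_j^\top\theta^*)+O_P(h)$. The map $\theta\mapsto(\mu(x_j^\top\theta))_{j\le d}$ is bi-Lipschitz on $\Theta$. Hence $\|\tilde\theta-\hat\theta\|=O_P(h)=o_P(2^{-m_1})$.

Thus $\hat\theta\in\Theta_2$ with probability tending to one. The argument of Section A.1 applies with the constant $p_2=6(d+3)$ and gives $\|\hat\theta_{MP}-\hat\theta\|\le N^{-1}$. Lemma 1 completes the proof. ∎

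## Appendix B. Proof of the auxiliary lemmas

Let $\mathbb D=\{\theta\in\mathbb C^d:\max_j|\theta_j|\le1/d\}$. We need two preliminary facts. The first is a standard estimate of Cartan–Remez type (compare Nazarov et al., 2003), which we prove in the form required.

**Lemma B.1.** *Let $H$ be holomorphic near $\mathbb D$, with $|H|\le1$ on $\mathbb D$. Suppose that $\max_{\Theta_0}|H|\ge e^{-\omega}$, where $\omega\ge1$. Then, for every Borel set $E\subset\Theta_0$,*
$$\int_E|H|\,d\mathrm{vol}\ge\{\operatorname{vol}(E)/C\}^{5\omega}.$$

**Proof.** Let $\xi$ maximize $|H|$ on $\Theta_0$, take $\xi'\in\Theta_0$, and set $h(z)=H(\xi+z(\xi'-\xi))$. Since $9\rho_0\le1/d$, we have $|h|\le1$ on $|z|\le4$. By Jensen's formula, $h$ has $\nu\le2\omega$ zeros $z_j$ in $|z|<2$. Write
$$h(z)=h_1(z)\prod_{j=1}^\nu\frac{2(z-z_j)}{4-\bar z_jz}.$$
On $|z|<2$, the function $h_1$ has no zeros and satisfies $|h_1|\le1$. Also $|h_1(0)|\ge e^{-\omega}$. Harnack's inequality gives $|h_1|\ge e^{-3\omega}$ on $[0,1]$.

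For $t\in[0,1]$, the $j$th factor has modulus between $|t-z_j|/3$ and $1$. By Hölder's inequality,
$$\int_0^1|h|^{-1/(4\omega)}dt\le e^{3/4}\prod_{j=1}^\nu\Big\{\int_0^1(|t-z_j|/3)^{-1/2}dt\Big\}^{1/\nu}\le C,$$
where an empty product equals one. Polar coordinates about $\xi$ now give $\int_{\Theta_0}|H|^{-1/(4\omega)}d\mathrm{vol}\le C$. Jensen's inequality on $E$ yields
$$\int_E|H|\,d\mathrm{vol}\ge\operatorname{vol}(E)\{\operatorname{vol}(E)/C\}^{4\omega},$$
which implies the claim. ∎

**Lemma B.2.** *Consider polynomials $S=\sum s_\alpha\theta^\alpha$, summed over $\alpha\in\mathcal I$ with $|\alpha|\le2q$. There is a linear map $\mathcal J$ from these polynomials into $\mathcal U$ such that $\phi_{\mathcal JS}-S$ has no Taylor terms of degree at most $2q$ at the origin, and $\|\mathcal JS\|\le C^q\max_\alpha|s_\alpha|$.*

**Proof.** We have $\cosh(t/2)=\prod_{i\text{ odd}}\{1+t^2/(i\pi)^2\}$, the product being over positive odd integers. Hence $\psi(t)=\sum_{j\ge1}c_jt^{2j}$ for $|t|<\pi$, with $|c_j|\ge1/(j\pi^{2j})$. Since $r_u$ is even in each variable,
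$$\phi_u(\theta)=\sum_{\alpha\in\mathcal I}c_{|\alpha|/2}\frac{|\alpha|!}{\alpha!}\,\theta^\alpha\int x^\alpha r_u\,dF_0.$$
On polynomials of degree at most $2q$ that are even in each variable, define a linear functional by
$$\mathfrak m(1)=0,\qquad \mathfrak m(x^\alpha)=\frac{s_\alpha\,\alpha!}{|\alpha|!\,c_{|\alpha|/2}}.$$
Let $u=\mathcal JS$ have coordinates $u_\alpha=\epsilon^{-|\alpha|}\mathfrak m(\mathsf P_\alpha)\prod_j(2\alpha_j+1)$. By orthogonality, integration against $r_u\,dF_0$ agrees with $\mathfrak m$ on the Legendre basis of this space. It therefore agrees on the monomials, so the Taylor coefficients match. The absolute values of the coefficients of $\mathsf P_\alpha$ sum to at most $3^{|\alpha|}$, which gives the norm bound. ∎

### B.1. Proof of Lemma 1

By (1), the loss and its Hessian are bounded and Lipschitz on $\Theta$, with constant $CW(z)$. The law of large numbers on finite nets shows that $L$ and $\nabla^2L$ converge uniformly in probability to their expectations. Hence $\hat\theta\to\theta^*$ in probability.

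Fix a sufficiently small ball about $\theta^*$. With probability tending to one, $\hat\theta$ lies inside it, $\nabla L(\hat\theta)=0$, and $\nabla^2L\succeq cI_d$ on it. This gives quadratic growth on the ball. Outside the ball, $L-L(\hat\theta)$ exceeds a positive constant with probability tending to one. Since $\Theta$ is bounded, $\mathbb P(\mathcal E)\to1$.

Finally, $\nabla L(\theta^*)$ and $\nabla^2L(\theta^*)-I$ are $O_P(N^{-1/2})$. Strong convexity on the ball gives $\hat\theta-\theta^*=O_P(N^{-1/2})$. Taylor's theorem then gives $0=\nabla L(\theta^*)+I(\hat\theta-\theta^*)+O_P(N^{-1})$. ∎

### B.2. Proof of Lemma 2

The variable $\Gamma=\sum_j2^{-j}\|\zeta_j\|$ is finite almost surely and bounds $\|\varphi\|$. The function $\Delta(\theta)=\int\varphi\,d(P_\theta-P)$ is $C\Gamma$-Lipschitz. Its $d+1$ coordinates are independent centred Gaussians with variance
$$\sum_j4^{-j}\{P_\theta(A_j)-P(A_j)\}^2.$$
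This variance is continuous in $\theta$ and positive for $\theta\ne\theta^*$.

Take a compact subset of $\Theta\setminus\{\theta^*\}$ and a $t$-net of it with $O(t^{-d})$ points. If $\Gamma\le\Gamma_0$ and $\Delta$ has a zero in this set, then $\|\Delta\|\le C\Gamma_0t$ at some net point. That event has probability $O(t^{-d}t^{d+1})$. Let $t\to0$, and take a countable union over $\Gamma_0$ and the compact sets. Almost surely, $\theta^*$ is the only zero of $\Delta$.

Let $\dot P$ be the derivative in Assumption 4, viewed as a vector of signed measures. The Jacobian of $\Delta$ at $\theta^*$ has independent Gaussian rows with covariance $\sum_j4^{-j}\dot P(A_j)\dot P(A_j)^\top$. This matrix is nonsingular, because a finite signed measure that vanishes on a generating algebra is zero. The Jacobian therefore has rank $d$ almost surely. This proves the inequality near $\theta^*$, and compactness proves it elsewhere. ∎

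### B.3. Proof of Lemma 3

It suffices to show, for $i\le n$ and fixed $\xi_1,\dots,\xi_{i-1}$, that
$$\int_ED_i\,d\mathrm{vol}(\xi_i)\ge D_{i-1}\{\operatorname{vol}(E)/C\}^{Cp}.\tag{8}$$
The lemma then follows by integrating one variable at a time.

Assume that $D_{i-1}>0$. Let $\mathcal K=\ker M_{i-1}$, with $\mathcal K=\mathcal U$ if $i=1$. Its codimension is at most $d(n-1)$.

*Choice of $d$ directions in $\mathcal K$.* Put $k=d^2p$, so that $q=2d^2k$. Let $Q$ range over the span of the $k^d$ monomials with exponents in $\{0,2,\dots,2k-2\}^d$. The requirements
$$u^j:=\mathcal J(\theta_j^2Q)\in\mathcal K,\qquad j=1,\dots,d,$$
impose at most $d^2(n-1)<k^d$ linear conditions. Choose a solution $Q$ whose largest coefficient has modulus one. By Lemma B.2, $\|u^j\|\le C^q$. Define
$$H(\theta)=\det[\nabla\phi_{u^1}(\theta),\dots,\nabla\phi_{u^d}(\theta)].$$

Let $G$ be the matrix of $u\mapsto\nabla\phi_u(\xi_i)$, and let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. Taking a Schur complement gives
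$$D_i=D_{i-1}\det(GP_{\mathcal K}G^\top)^{1/2}.$$
The Cauchy–Binet formula, together with the Cauchy–Schwarz and Hadamard inequalities, gives
$$|H(\xi_i)|\le\det(GP_{\mathcal K}G^\top)^{1/2}\prod_j\|u^j\|.$$
Therefore
$$D_i\ge C^{-q}D_{i-1}|H(\xi_i)|.\tag{9}$$

*A point where $H$ is not small.* Put $V(\theta)=\theta_1\cdots\theta_d\,Q(\theta)^d$. The Jacobian matrix of $(\theta_j^2Q)_{j\le d}$ is a diagonal matrix plus a matrix of rank one. Its determinant is
$$H_0=2^{d-1}\theta_1\cdots\theta_d\,Q^{d-1}(2Q+\theta^\top\nabla Q)=2^{d-1}\big(V+d^{-1}\theta^\top\nabla V\big).$$
Let $0<\eta\le\rho_0$. At a maximizer of $|V|$ on $[0,\eta]^d$, the function $t\mapsto V(t\theta)^2$ attains its maximum over $[0,1]$ at $t=1$. Hence $V\cdot\theta^\top\nabla V\ge0$ there, and so $|H_0|\ge|V|$ at that point.

The coefficients of a polynomial of degree at most $j$ are bounded by $C^j$ times its maximum modulus on $[1/2,1]^d$. This follows from Chebyshev's growth bound in each variable and Cauchy's estimate. Applied to $Q(\eta\,\cdot)$, it gives
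$$\max_{[\eta/2,\eta]^d}|Q|\ge(c\eta)^{2d(k-1)}.$$
Since $d+2d^2(k-1)\le q$, we obtain
$$\max_{[0,\eta]^d}|H_0|\ge\max_{[0,\eta]^d}|V|\ge(c\eta)^q.$$

Both $H$ and $H_0$ are holomorphic near $\mathbb D$ and bounded on it by $C^q$. By Lemma B.2, their difference vanishes to order at least $2q$ at the origin. The Schwarz lemma on complex lines gives
$$|H-H_0|\le C^q(d\eta)^{2q}\quad\text{on }[0,\eta]^d.$$
For a sufficiently small constant $\eta$, independent of $p$, this is at most $(c\eta)^q/2$. Hence $\max_{\Theta_0}|H|\ge e^{-Cq}$.

Apply Lemma B.1 to $H/C^q$, with $\omega$ a constant multiple of $q$. Combining the result with (9) proves (8). ∎

### B.4. Proof of Lemma 4

Write $E_j=\{\theta:(\theta,f_a(\theta))\in G_j\}$, and fix $\xi_1,\dots,\xi_n$ with $D_n>0$. By the Cauchy–Binet formula, $M_n$ has a minor of order $dn$ with modulus at least $2^{-\dim\mathcal U}D_n\ge e^{-Cn}D_n$.

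Condition on $v$ and on all coordinates of $u$ except the $dn$ that index this minor. The vector $(f_a(\xi_i))_{i\le n}$ is an affine function of the remaining uniform coordinates. Its density is therefore at most $e^{Cn}/D_n$, and
$$D_n\,\mathbb P(\xi_1,\dots,\xi_n\in E_j)\le e^{Cn-n\ell}.$$
This also holds when $D_n=0$. Integrate over $\Theta_0^n$, sum over $j$, and apply Lemma 3 to each realization of $E_j$. We obtain
$$\mathbb E\Big[\big\{\max_j\operatorname{vol}(E_j)/C_1\big\}^{C_1pn}\Big]\le Je^{Cn-n\ell}.$$
Jensen's inequality and $n=p^d$ give the claim. ∎
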